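# On the Exact Dimension Threshold for the Consistency of the AIC Bias Correction in Non-Concave Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized linear models of fixed dimension, Umezu and Ninomiya (2016) showed that the asymptotic bias in the AIC of the SCAD, the MCP and the Bridge equals the true model size, and that the size of the active set estimates it consistently. We determine how many null variables these conclusions can tolerate. Their number $p_1$ may grow exponentially in a power of the sample size, they may be arbitrarily collinear with one another, and the bias is the actual expectation. Let $t$ be the standardized threshold level of the penalty. In a moderate deviation range, the bias correction is consistent for every design in our class if and only if $p_1=o(te^{t^2/2})$ for the SCAD and the MCP, and if and only if $p_1=o(t^{-1}e^{t^2/2})$ for the Bridge. In a wider range, the boundary for the bias formula is $\log p_1\sim t^2/2$. In particular, the Bridge can select the true model consistently while the error of its bias correction diverges.

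## 1 Introduction

The Bridge (Frank and Friedman 1993), the SCAD (Fan and Li 2001) and the MCP (Zhang 2010) set small coefficients to zero and leave large ones almost unshrunk. How many variables survive depends on a tuning parameter. To assess that parameter by the AIC, one needs the bias of the fitted log-likelihood as an estimator of the expected log-likelihood of new data. In practice this bias is usually replaced by the number of non-zero estimates.

For the Lasso in Gaussian regression, the replacement is exactly unbiased (Zou et al. 2007; Tibshirani and Taylor 2012), and Bellec and Zhang (2021) bound its variance. For discontinuous estimators, the jumps contribute an additional term (Tibshirani 2015; Mikkelsen and Hansen 2018). These results rest on Gaussian integration by parts. For generalized linear models, Ninomiya and Kawano (2016) treat the Lasso, and Umezu et al. (2019) treat non-concave penalties, including convergence of moments. Umezu and Ninomiya (2016, Theorems 4 and 7) show that, at tuning rates giving variable selection consistency, the asymptotic bias is the true model size, so that the active set estimates it consistently. The dimension is fixed in these three papers, and the last one leaves high-dimensional data as future work.

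Variable selection itself has been studied in high dimension, for instance by Huang et al. (2008), Zhang (2010), Fan and Lv (2011) and Zhang and Zhang (2012). Such results do not settle the question, because the bias is an expectation and rare selection errors can dominate it. We will see that this does happen.

The aim of this paper is to find the exact range of dimensions in which the theorem of Umezu and Ninomiya holds. Let $B_n$ be the bias, $s$ the true model size, $p_1$ the number of null variables, and $t$ the threshold level of the penalty in standard error units. Put
$$
q_n=p_1t^{-1}e^{-t^2/2}\quad\text{(SCAD, MCP)},\qquad q_n=p_1te^{-t^2/2}\quad\text{(Bridge)}.
$$
These are the orders of the excess bias in an orthogonal Gaussian model. In a moderate deviation range and for bounded $q_n$, we prove that $|B_n-s|\le Cq_n+o(1)$ in a generalized linear model, however the null variables are correlated with one another (Theorem 1). We also prove that $B_n-s\ge cq_n-o(1)$ for some design (Theorem 2). Hence $q_n\to0$ is necessary and sufficient (Theorem 3). The estimator is a global minimizer over models of at most $m$ variables. This is no restriction in fixed dimension, and Theorem 4 removes it in the Gaussian case.

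Our upper bound rounds coefficients to a few values and sums likelihood ratios. This device goes back to Maurey (see Pisier 1981), and it appears for penalized likelihood in Barron et al. (2008) and Chatterjee and Barron (2014); see also Miyaguchi and Yamanishi (2019). The link between the penalty $t|b|-b^2/2$ and the $\ell_0$ penalty is known from Soubies et al. (2015) and She (2016). What we add is a coordinatewise version that loses no power of $t$, and a reduction of the bias to the quantity that it controls.

Section 2 gives the model and the assumptions. Section 3 analyzes the estimator, and Section 4 evaluates the bias. Section 5 shows that the evaluation is sharp, and Section 6 concludes. Some proofs are deferred to the Appendix.

## 2 Setting and assumptions for asymptotics

Let $y_1,\dots,y_n\in\mathbb R^r$ be independent, with densities $\exp\{y^{\rm T}\theta_i^*-a(\theta_i^*)\}$ with respect to a $\sigma$-finite measure. Here $\theta_i^*=X_i\beta^*$, and $X_i$ is a known $r\times p$ matrix. Write $g_i(\beta)=y_i^{\rm T}X_i\beta-a(X_i\beta)$. Let $\mathcal J^{(1)}=\{j;\beta_j^*=0\}$ and $\mathcal J^{(2)}=\{j;\beta_j^*\ne0\}$ have sizes $p_1\ge1$ and $s\ge1$. Superscripts $(1)$ and $(2)$ denote the corresponding blocks. The design, $\beta^*$, $p_1$ and $s$ may depend on $n$.

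We consider any measurable global minimizer, assumed to exist,
$$
\hat\beta\in\operatorname{argmin}\Big\{-\sum_{i=1}^n g_i(\beta)+n\sum_{j=1}^p\eta_{\lambda_n}(\beta_j)\ ;\ X_i\beta\in\Theta_0\text{ for all }i,\ \|\beta\|_0\le m\Big\}. \tag{1}
$$
Here $\Theta_0$ is a fixed closed convex set and $m=m_n\ge s$. The active set is $\hat{\mathcal J}^{(2)}=\{j;\hat\beta_j\neq0\}$. With $J=n^{-1}\sum_iX_i^{\rm T}a''(\theta_i^*)X_i$, we assume the following, where the constants do not depend on $n$.

- **(C1)** The entries of the $X_i$ are uniformly bounded. For some $\delta>0$, $\Theta_0$ contains the ball of radius $\delta$ around each $\theta_i^*$, and the closed $\delta$-neighborhood of $\Theta_0$ lies in the interior of the natural parameter space. On this neighborhood the eigenvalues of $a''$ are bounded away from $0$ and $\infty$, and the third derivatives of $a$ are bounded.
- **(C2)** For some $c_0>0$, $\beta^{\rm T}J\beta\ge c_0|\beta^{(2)}|^2$ whenever $\|\beta^{(1)}\|_0\le m$. The diagonal entries of $J^{(11)}-J^{(12)}(J^{(22)})^{-1}J^{(21)}$ are at most a constant $\sigma^2>0$.

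Condition (C1) covers logistic and Poisson regression with compact $\Theta_0$, and Gaussian regression with $\Theta_0=\mathbb R^r$. Condition (C2) identifies only the true coefficients. The null columns may even coincide.

We standardize the coefficients and the penalty by
$$
b=\sigma\sqrt n\,\beta,\qquad \rho(x)=n\eta_{\lambda_n}\{x/(\sigma\sqrt n)\}.
$$
The remaining conditions involve a sequence $t=t_n\to\infty$, an index $\kappa\in\{0,1\}$ and a constant $c_1>0$.

- **(P1)** The function $\rho$ is even and non-decreasing in $|x|$, $\rho(0)=0$, $\rho(t)\ge(1/2+c_1)t^2$, and $\rho(x)\ge t|x|-(1/2-\kappa c_1)x^2$ for $|x|\le t$.
- **(P2)** Uniformly in $j\in\mathcal J^{(2)}$, $|b_j^*|/(t\sqrt m)\to\infty$ and $\rho(b_j^*)/b_j^{*2}\to0$. On $I_j=\{x;|x-b_j^*|\le|b_j^*|/2\}$, $\rho$ is twice continuously differentiable with $|\rho'|\le L_1$ and $|\rho''|\le L_2$, where $L_1=O(1)$ and $sL_2\to0$.
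- **(C3)** We have $s^4/n\to0$, $\log m\le t^2$, and
$$
\zeta:=t^{-2}+mt\sqrt{s/n}+\sqrt sL_1/t\to0.
$$

The central quantity is
$$
q_n=p_1t^{1-2\kappa}e^{-t^2/2}.
$$

*The SCAD and the MCP.* With a fixed shape parameter $a_0$, both satisfy $(\lambda_n-x/a_0)_+\le\eta'_{\lambda_n}(x)\le\lambda_n$ for $x>0$, and both are constant beyond $a_0\lambda_n$. Whenever we name these penalties we assume $a_0\sigma^2>1$. Then (P1) holds with
$$
\kappa=1,\qquad t=\sqrt n\lambda_n/\sigma,
$$
and also $\rho(x)\le t|x|$. The first requirement in (P2) implies the others, with $L_1=L_2=0$.

*The Bridge.* For $\eta_{\lambda_n}(x)=\lambda_n|x|^\gamma$ with $0<\gamma<1$, we take $\kappa=0$ and the threshold level of Zhang and Zhang (2012),
$$
t=\inf_{x>0}\Big\{\frac{\rho(x)}x+\frac x2\Big\}=\frac{2-\gamma}{2(1-\gamma)}\big\{2(1-\gamma)\sigma^{-\gamma}n^{1-\gamma/2}\lambda_n\big\}^{1/(2-\gamma)}.
$$
Then $\rho(x)$ is a constant multiple of $t^{2-\gamma}|x|^\gamma$. The infimum is attained only at $x_0=2(1-\gamma)t/(2-\gamma)<t$, so (P1) holds.

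Umezu and Ninomiya (2016) take $\lambda_n=\lambda n^{(\gamma_0-2)/2}$. They obtain consistency for $\gamma_0\in(1,2)$ with the SCAD and the MCP, and for $\gamma_0\in(\gamma,1]$ with the Bridge. Suppose that $s$ is bounded, the non-zero coefficients are bounded away from zero, and $m=n^{o(1)}$. Then (P2) and (C3) hold throughout these ranges; for the Bridge, $L_1=O(\sqrt n\lambda_n)$ and $L_2=O(\lambda_n)$. The moderate deviation condition used below is $\zeta t^2=O(1)$. It then holds for $\gamma_0<4/3$ and for $\gamma_0\le2/(3-\gamma)$, respectively.

## 3 Asymptotic behavior

In Sections 3 and 4 we assume (C1)–(C3), (P1), (P2) and $\log p_1\le t^2$. The letters $c$ and $C$ denote positive constants that depend only on the constants in the assumptions. All inequalities are asserted for large $n$.

### 3.1 Preparation

For $u=(u_i)\in(\mathbb R^r)^n$, put $|u|_\infty=\max_i|u_i|$ and $u\cdot v=\sum_iu_i^{\rm T}v_i$. We also use the inner product $\langle u,v\rangle=\sum_iu_i^{\rm T}a''(\theta_i^*)v_i$ and its norm $\|\cdot\|$. With $\varepsilon=(y_i-{\rm E}y_i)_i$, define
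$$
D(u)=\sum_i\{a(\theta_i^*+u_i)-a(\theta_i^*)-a'(\theta_i^*)^{\rm T}u_i\},\qquad \ell(u)=\varepsilon\cdot u-D(u),
$$
and $\ell_0(u)=\ell(u)-\|u\|^2/t^2$. Let $\mathcal U(x)$ be the convex set of $u$ for which every $\theta_i^*+u_i$ is within distance $x$ of $\Theta_0$. The function $\ell$ is a log-likelihood ratio, and $D$ is strongly convex on $\mathcal U(\delta)$. Hence, for $u\in\mathcal U(\delta)$ and $0\le\vartheta\le1$,
$$
{\rm E}e^{\ell(u)}=1,\qquad c\|u\|^2\le D(u)\le C\|u\|^2,\qquad \ell(\vartheta u)\ge\vartheta\ell(u)+c\vartheta(1-\vartheta)\|u\|^2. \tag{2}
$$

Let $\mathbf x_j$ be the stacked $j$-th columns of the $X_i$, divided by $\sigma\sqrt n$. We call $\sum_j(b_j-b_j^*)\mathbf x_j$ the predictor of $b$, and we write $\hat u$ for the predictor of $\hat b=\sigma\sqrt n\hat\beta$.

Let $V$ be the span of the true columns, and let $\phi(h)\in\mathbb R^s$ be the coefficients of $h\in V$ on these columns. For $j\in\mathcal J^{(1)}$, let $\tilde{\mathbf x}_j$ be the component of $\mathbf x_j$ orthogonal to $V$ under $\langle\cdot,\cdot\rangle$. By (C1) and (C2), for $h\in V$,
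$$
|\phi(h)|\le C\|h\|,\qquad |h|_\infty\le C\sqrt{s/n}\,\|h\|,\qquad \|\tilde{\mathbf x}_j\|\le1,\qquad |\tilde{\mathbf x}_j|_\infty\le C\sqrt{s/n}. \tag{3}
$$
Take an orthonormal basis $f_1,\dots,f_s$ of $V$ and put $u_0=\sum_k(\varepsilon\cdot f_k)f_k$. Then $\langle u_0,h\rangle=\varepsilon\cdot h$ for $h\in V$, and ${\rm E}\|u_0\|^2=s$. Since (C1) bounds each moment of $\varepsilon_i$ uniformly, we also have ${\rm E}\|u_0\|^4\le Cs^2$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *If $H$ is an affine subspace of dimension at most $k$, where $k\geq1$, then*
$$
{\rm E}\sup\{e^{\ell_0(u)};u\in H\cap\mathcal U(\delta/2)\}\le(Ct\sqrt k)^k.
$$

Here and below, a supremum of $e^{\ell_0}$ over the empty set is $0$.

**Lemma 2 (localization).** *There is an event $\Omega$ such that ${\rm P}(\Omega^c)\le e^{-st^2}$, ${\rm E}[|\varepsilon\cdot\hat u|;\Omega^c]\to0$, and*
$$
\|\hat u\|^2+\|u_0\|^2+|\varepsilon\cdot\hat u|\le Cmt^2\quad\text{on }\Omega.
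$$

### 3.2 Separation of the null variables

For a vector $b\in\mathbb R^{p_1}$ of null coefficients, put
$$
w(b)=\sum_jb_j\tilde{\mathbf x}_j,\qquad \Pi(b)=\sum_j\rho(b_j),\qquad T(b)=\Pi(b)+\|w(b)\|^2.
$$
Let $d(b)=\phi\{w(b)-\sum_jb_j\mathbf x_j\}$ be the coefficients of $w(b)$ on the true columns. By (3), $|d(b)|+\|w(b)\|\le C\|b\|_1$. If $\|b\|_0\le m$, then (C2) gives
$$
|d(b)|\le CT(b)^{1/2}. \tag{4}
$$
If $\Pi(b)<t^2/2$, then (P1) gives $\max_j|b_j|\le t$ and $\|b\|_1\le2\Pi(b)/t$. Otherwise $t^2\le2T(b)$. Hence, whenever (4) holds,
$$
t\{|d(b)|+\|w(b)\|\}\le CT(b). \tag{5}
$$

Write $\hat w,\hat\Pi,\hat T,\hat d$ for the values at $\hat b^{(1)}$. Then $\hat u=\hat v+\hat w$ with $\hat v\in V$ orthogonal to $\hat w$. On $\Omega$, we have $\|\hat v\|\le C\sqrt m\,t$ and $|\hat v|_\infty\le C\zeta/\sqrt m$.

Consider the parameter with null block $b$ and true block $b^{*(2)}+\phi(\hat v)+d(b)$. Its predictor is $\hat v+w(b)$. Let $G(b)$ be its penalized log-likelihood minus the value at $b=0$.

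We work on $\Omega$, and take $b$ to be either $\hat b^{(1)}$ or a vector with at most one non-zero entry, of size at most $t$. By (3), (4) and (P2), the true coefficients lie in the intervals $I_j$. By (5), their penalty differs from its value at $b=0$ by at most $\sqrt sL_1|d(b)|\le C\zeta T(b)$. Next, with $w=w(b)$, orthogonality gives
$$
D(\hat v+w)-D(\hat v)-D(w)=\sum_i\int_0^1\!\!\int_0^1\hat v_i^{\rm T}\{a''(\theta_i^*+x\hat v_i+x'w_i)-a''(\theta_i^*)\}w_i\,dx\,dx'.
$$
All the arguments lie in the neighborhood in (C1), because $\hat v+w\in\mathcal U(0)$ and $|\hat v|_\infty\to0$. The right-hand side is therefore bounded in absolute value by
$$
C|\hat v|_\infty(\|\hat v\|\|w\|+\|w\|^2)\le C\zeta T(b).
$$
Thus, for a constant $C_1$,
$$
|G(b)-\ell(w(b))+\Pi(b)|\le C_1\zeta T(b). \tag{6}
$$
The parameter with $b=0$ is feasible in (1), so $G(\hat b^{(1)})\ge0$. Together with (2), this proves the following lemma.

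**Lemma 3.** *Put $U=\varepsilon\cdot\hat w=\ell(\hat w)+D(\hat w)$. On $\Omega$,*
$$
\ell(\hat w)-\hat\Pi\ge-C_1\zeta\hat T\qquad\text{and}\qquad U\ge c\hat T.
$$
*Moreover, on $\Omega$, $\hat{\mathcal J}^{(2)}\supset\mathcal J^{(2)}$, with equality if and only if $\hat T=0$.*

### 3.3 Gain from the null variables

We now bound $U$ by the maximum of an auxiliary problem with a slightly smaller penalty. For a constant $K_0$ chosen below, put
$$
\vartheta=1-2K_0\zeta,\qquad \tau^2=(1-3K_0\zeta)t^2,\qquad \bar q_n=p_1t^{1-2\kappa}e^{-\tau^2/2}.
$$
In this subsection we assume $\bar q_n=O(t)$.

For $\alpha\in\mathbb R^{p_1}$, put $\bar w(\alpha)=\vartheta t\,w(\alpha)$. A coordinate is *small* if $0<|\alpha_j|\le1$, and *large* if $|\alpha_j|>1$. Let $\alpha^L$ retain only the large coordinates. Fix $C_2$ such that $\|\hat u\|+mt\le C_2mt$ on $\Omega$. We call $\alpha$ *admissible* if
$$
\|\alpha\|_0\le m,\qquad \bar w(\alpha^L)\in\mathcal U(\delta/4),\qquad \|\bar w(\alpha^L)\|\le C_2mt.
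$$
Moving a small coordinate within $[-1,1]$ preserves admissibility. By (3), the small coordinates contribute to $\bar w(\alpha)$ at most $mt$ in $\|\cdot\|$ and at most $C\zeta$ in $|\cdot|_\infty$. Hence $\bar w(\alpha)\in\mathcal U(\delta/2)$ for admissible $\alpha$. For the same reason $\hat\alpha=\hat b^{(1)}/t$ is admissible on $\Omega$, since $\bar w(\hat\alpha)=\vartheta\hat u-\vartheta\hat v$.

Define
$$
R(x)=\begin{cases}\tau^2\{|x|-(1/2-\kappa c_1)x^2\},&|x|\le1,\\ (1/2+c_1)\tau^2,&|x|>1,\end{cases}
\qquad \Phi(\alpha)=\ell_0(\bar w(\alpha))-\sum_jR(\alpha_j).
$$
Let $F\ge0$ be the supremum of $\Phi$ over admissible vectors. By (P1), $\sum_jR(\hat\alpha_j)\le(1-3K_0\zeta)\hat\Pi$. Using (2) and $t^{-2}\le\zeta$, we obtain on $\Omega$, for $K_0$ large enough,
$$
\begin{aligned}
F\ge\Phi(\hat\alpha)&\ge\vartheta\{\ell(\hat w)-\hat\Pi\}+K_0\zeta\hat\Pi+(cK_0-1)\zeta\|\hat w\|^2\\
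&\ge\vartheta\{\ell(\hat w)-\hat\Pi\}+(C_1+1)\zeta\hat T.
\end{aligned}\tag{7}
$$
Thus $\ell(\hat w)-\hat\Pi\le2F$, and Lemma 3 gives $\zeta\hat T\le F$. Consequently,
$$
\hat T\le t^2F\qquad\text{and}\qquad U\le Ct^2F\qquad\text{on }\Omega. \tag{8}
$$

*Rounding one coordinate.* At an admissible point, (3) gives
$$
-\frac{\partial^2\ell_0(\bar w(\alpha))}{\partial\alpha_j^2}\le\vartheta^2t^2\{1+C|\tilde{\mathbf x}_j|_\infty\|\bar w(\alpha)\|+2t^{-2}\}\le\vartheta^2t^2(1+C\zeta).
$$
This $C$ does not depend on $K_0$. We fix $K_0$ so large that (7) holds and the last expression is at most $\tau^2$.

Let $\alpha$ be admissible, let $\alpha_j$ be small, and put $x=|\alpha_j|$. Let $\alpha^0$ and $\alpha^1$ be obtained by replacing $\alpha_j$ with $0$ and with its sign. Put
$$
\Psi_j(\alpha)=\ell_0(\bar w(\alpha^1))-\sum_{k\ne j}R(\alpha_k)-\tau^2/2.
$$
By the curvature bound, $\ell_0(\bar w(\alpha))$ exceeds its linear interpolation between $\alpha^0$ and $\alpha^1$ by at most $\tau^2x(1-x)/2$. Since $R(x)=\tau^2\{x/2+x(1-x)/2+\kappa c_1x^2\}$, it follows that
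$$
\Phi(\alpha)\le(1-x)\Phi(\alpha^0)+x\Psi_j(\alpha)-\kappa c_1\tau^2x^2. \tag{9}
$$

Put $\omega=(c_1\tau^2)^{-\kappa}$. For every real $y$ we have $\exp(xy-\kappa c_1\tau^2x^2)\le1+\omega e^y$. This is clear for $\kappa=0$. For $\kappa=1$, the weighted arithmetic–geometric mean inequality gives
$$
1+\omega e^y\ge e^{xy}(\omega/x)^x\ge\exp(xy-x^2/\omega).
$$
Taking $y=\Psi_j(\alpha)-\Phi(\alpha^0)$ and writing $\pi_0=\omega e^{-\tau^2/2}$, we deduce from (9) that
$$
e^{\ell_0(\bar w(\alpha))-R(\alpha_j)}\le e^{\ell_0(\bar w(\alpha^0))}+\pi_0e^{\ell_0(\bar w(\alpha^1))}. \tag{10}
$$

*The contribution of one variable.* Let $Y_j$ be the supremum of $\Psi_j(\alpha)$ over admissible $\alpha$ whose $j$-th coordinate is small. For $\xi\in\{0,\pm1\}^{p_1}$ and $A\subset\mathcal J^{(1)}$, define
$$
M(\xi,A)=e^{-(1/2+c_1)\tau^2|A|}\sup\big\{e^{\ell_0(u)};\ u\in\mathcal U(\delta/2),\ u-\bar w(\xi)\in{\rm span}(\tilde{\mathbf x}_k;k\in A)\big\}.
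$$
By (2), ${\rm E}M(\xi,\emptyset)\le1$. By Lemma 1, $k^{k/2}\le k!$ and $p_1e^{-\tau^2/2}=O(t^2)$, we have for every $\xi$
$$
\sum_{A\ne\emptyset}{\rm E}M(\xi,A)\le\sum_{k\ge1}\{Cp_1te^{-(1/2+c_1)\tau^2}\}^k\le e^{-ct^2}. \tag{11}
$$

Starting from $\alpha^1$, apply (10) once to each small coordinate other than $j$. This yields
$$
e^{Y_j+\tau^2/2}\le\sum_{\xi;\,\xi_j\ne0}\sum_A\pi_0^{\|\xi\|_0-1}M(\xi,A)\le e^{\ell(\vartheta t\tilde{\mathbf x}_j)}+e^{\ell(-\vartheta t\tilde{\mathbf x}_j)}+Z_j,
$$
where $Z_j$ collects the terms with $\|\xi\|_0>1$ or $A\ne\emptyset$. Since $p_1\pi_0\le C\bar q_n/t=O(1)$,
$$
{\rm E}Z_j\le2\{(1+2\pi_0)^{p_1}(1+e^{-ct^2})-1\}\le C(1+\bar q_n)/t.
$$
So the terms involving other variables carry a factor $1/t$, whatever the correlations are. The first two terms gain the same factor from the following bound, proved in Appendix B:
$$
{\rm P}\{\ell(\pm\vartheta t\tilde{\mathbf x}_j)\ge x\}\le Ce^{-x}/t\qquad(x\ge t^2/3). \tag{12}
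$$
If $Y_j\ge y$, one of the three terms is at least $e^{y+\tau^2/2}/3$. By (12) and Markov's inequality,
$$
{\rm P}(Y_j\ge y)\le C(1+\bar q_n)t^{-1}e^{-\tau^2/2-y}\qquad(y\ge0). \tag{13}
$$

*Summation.* Put $\Delta(y)=\max_{0\le x\le1}(xy-\kappa c_1\tau^2x^2)$, so that $0\le\Delta(y)\le Ct^{-2\kappa}y_+^{1+\kappa}$. By (9), $\Phi(\alpha)_+\le\Phi(\alpha^0)_++\Delta(Y_j)$. Deleting the small coordinates one at a time gives
$$
F\le F_L+\sum_j\Delta(Y_j),
$$
where $F_L\geq0$ is the supremum of $\Phi$ over admissible vectors without small coordinates. If $F_L>0$, then $e^{F_L}\le\sum_{A\ne\emptyset}M(0,A)$. By (11), both ${\rm E}F_L$ and ${\rm P}(F_L>0)$ are therefore at most $e^{-ct^2}$. Integrating (13), and also using it at $y=0$, we arrive at the key estimate.

**Lemma 4.** *If $\bar q_n=O(t)$, then*
$$
{\rm E}F\le Ct^{-2}\bar q_n(1+\bar q_n)+e^{-ct^2},\qquad {\rm P}(F>0)\le Ct^{2\kappa-2}\bar q_n(1+\bar q_n)+e^{-ct^2}.
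$$

## 4 Information criterion

Let $\tilde g_i$ be the log-likelihood of an independent copy of $y_i$, and let $\tilde{\rm E}$ be the expectation over the copies. The bias to be corrected is
$$
B_n={\rm E}\Big[\sum_ig_i(\hat\beta)-\tilde{\rm E}\sum_i\tilde g_i(\hat\beta)\Big]={\rm E}[\varepsilon\cdot\hat u].
$$
The criterion of Umezu and Ninomiya (2016) estimates it by $|\hat{\mathcal J}^{(2)}|$:
$$
{\rm AIC}=-2\sum_ig_i(\hat\beta)+2|\hat{\mathcal J}^{(2)}|.
$$
Since $\varepsilon\cdot\hat u=\varepsilon\cdot\hat v+U$, it remains to evaluate $\varepsilon\cdot\hat v$ on $\Omega$.

The estimator may lie on the boundary of the feasible set, so we cannot use the likelihood equation directly. Let $Q(b^{(2)})=\sum_{j\in\mathcal J^{(2)}}\rho(b_j)$. For non-zero $h\in V$, put $\chi=2|h|_\infty/\delta$. For small $x>0$, replace $(\hat v,\hat b^{(1)})$ by $(\hat v+xh,(1-x\chi)\hat b^{(1)})$. The new predictor is
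$$
(1-x\chi)\hat u+x\chi(\hat v+h/\chi)\in\mathcal U(0).
$$
Neither the support nor $\Pi$ increases. Letting $x\downarrow0$ and using optimality, (5) and Lemma 3, we obtain
$$
\begin{aligned}
\{\varepsilon-D'(\hat u)\}\cdot h-Q'(\hat b^{(2)})^{\rm T}\phi(h)
&\le\chi\{U-D'(\hat u)\cdot\hat w-Q'(\hat b^{(2)})^{\rm T}\hat d\}\\
&\le C|h|_\infty(U+\|\hat v\|^2).
\end{aligned}
$$
The same holds for $-h$. Moreover, $D'(\hat u)\cdot h=\langle\hat v,h\rangle+O(|h|_\infty\|\hat u\|^2)$. Therefore
$$
|\langle u_0-\hat v,h\rangle-Q'(\hat b^{(2)})^{\rm T}\phi(h)|\le C\sqrt{s/n}\,\|h\|(U+\|\hat v\|^2)\qquad(h\in V). \tag{14}
$$

As $U=\varepsilon\cdot\hat u-\langle u_0,\hat v\rangle$, Lemma 2 gives $U+\|\hat v\|^2\le Cmt^2$. Taking $h=\hat v$ in (14) then yields
$$
\|\hat v\|\le\|u_0\|+C\sqrt s+C\zeta(U+\|\hat v\|^2)^{1/2},
$$
and hence $\|\hat v\|^2\le C(\|u_0\|^2+s+U)$.

Next take $h=u_0$. By (3) and (4), $|Q'(\hat b^{(2)})-Q'(b^{*(2)})|\le CL_2(\|\hat v\|+\hat T^{1/2})$. Thus
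$$
\big|\varepsilon\cdot\hat v-\|u_0\|^2+Q'(b^{*(2)})^{\rm T}\phi(u_0)\big|\le C(L_2+\sqrt{s/n}\,\|u_0\|)(\|u_0\|^2+s+U).
$$
Since $\sqrt{s/n}\,\|u_0\|\le C\zeta$ on $\Omega$, the expectation of the right-hand side over $\Omega$ is at most
$$
C(sL_2+s^2/\sqrt n)+C(L_2+\zeta){\rm E}[U;\Omega].
$$
The variable $\|u_0\|^2-Q'(b^{*(2)})^{\rm T}\phi(u_0)$ has mean $s$ and second moment $O(s^2)$. Its integral over $\Omega^c$ is thus $O(se^{-st^2/2})=o(1)$. With Lemma 2, we have the following representation.

**Lemma 5.** $B_n=s+\{1+o(1)\}{\rm E}[U;\Omega]+o(1)$.

Note that $\bar q_n=q_n\exp(K\zeta t^2)$ with $K=3K_0/2$, and that $\bar q_n=O(t)$ implies $\log p_1\le t^2$ for large $n$. Combining (8) with Lemmas 3–5 gives the first main result.

**Theorem 1 (bias for every design).** *Assume (C1)–(C3), (P1) and (P2). There is a constant $K$, depending only on the constants in these conditions, with the following property. If $\bar q_n=q_n\exp(K\zeta t^2)=O(t)$, then*
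$$
-o(1)\le B_n-s\le C\bar q_n(1+\bar q_n)+o(1)
$$
*and*
$$
{\rm P}(\hat{\mathcal J}^{(2)}\ne\mathcal J^{(2)})\le Ct^{2\kappa-2}\bar q_n(1+\bar q_n)+o(1).
$$
*In particular, if $\bar q_n\to0$, then $B_n-s\to0$, and $|\hat{\mathcal J}^{(2)}|-B_n\to0$ in probability.*

For fixed $p$ we may take $m=p$, and then $\bar q_n\to0$ automatically. Under (C1), this recovers the consistency results of Umezu and Ninomiya (2016) for the three penalties, with the actual bias in place of the mean of a weak limit.

## 5 Exact threshold for the SCAD, the MCP and the Bridge

In this section the penalty is one of the three in Section 2, with the values of $t$ and $\kappa$ given there. We fix the exponential family, the true columns, the true coefficients, $\sigma$, $p_1$ and $m>s$. We assume (C3), (P2), and the parts of (C1) and (C2) that do not involve null columns. A *design* is a sequence of choices of the null columns for which (C1) and (C2) hold.

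*Construction.* Suppose $\log p_1\le t^2$. Take independent uniform signs $\xi_{ij}$, independent of the responses, and a unit vector $\mathbf e\in\mathbb R^r$. Put
$$
\mathbf x_j=n^{-1/2}\big(\xi_{ij}a''(\theta_i^*)^{-1/2}\mathbf e\big)_i\qquad(j\in\mathcal J^{(1)}),
$$
so that $\|\mathbf x_j\|=1$. Let $\mathcal G$ be the event that all $|\langle\mathbf x_j,f_k\rangle|$, and all $|\langle\mathbf x_j,\mathbf x_{j'}\rangle|$ for distinct null columns, are at most $3t/\sqrt n$. There are at most $2e^{2t^2}$ such pairs, so Hoeffding's inequality gives ${\rm P}(\mathcal G^c)\le e^{-t^2}$.

On $\mathcal G$, the Gram matrix of $f_1,\dots,f_s$ and any $m$ null columns is within $Cmt/\sqrt n=o(1)$ of the identity in operator norm. Hence every realization in $\mathcal G$ satisfies (C1) and (C2), with common constants.

Put $z_j=\varepsilon\cdot\mathbf x_j$ for $j\in\mathcal J^{(1)}$, and $z=\max_j|z_j|$. Given $\varepsilon$, the $z_j$ are independent, identically distributed and symmetric. Appendix B shows that, for $\varepsilon$ in a set of probability tending to one and uniformly in $t\le x\le2t$,
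$$
{\rm P}(x\le z_j\le x+1/t\mid\varepsilon)\ \text{ and }\ {\rm P}(z_j\ge x\mid\varepsilon)\ \text{ are both }\ t^{-1}e^{-x^2/2+O(\zeta t^2)}. \tag{15}
$$

*Bounds on the gain.* Fix a realization in $\mathcal G$ and work on its event $\Omega$. Then
$$
|\varepsilon\cdot\tilde{\mathbf x}_j-z_j|\le3t\sqrt{s/n}\,\|u_0\|\le C\zeta t.
$$
Also $D(\pm x\tilde{\mathbf x}_j)\le(1+C\zeta)x^2/2$ for $0\le x\le t$. Adding one null variable is feasible because $m>s$. So (6) gives, for a constant $C_3$,
$$
G(\hat b^{(1)})\ge(z-C_3\zeta t)x-x^2/2-\rho(x)\qquad\text{if }0<x\le t\text{ and }\rho(x)\le tx. \tag{16}
$$
In the other direction, (6) and (2) give
$$
G(\hat b^{(1)})\le(z+C\zeta t)\|\hat b^{(1)}\|_1-(1-C_1\zeta)\hat\Pi. \tag{17}
$$

*At the boundary.* Suppose $\zeta t^2=O(1)$ and $p_1\le te^{t^2/2}$. Put $x_1=t+C_3\zeta t+1/t$ and $\mathcal E=\{x_1\le z\le x_1+1/t\}$. Consider the disjoint events in which one $z_j$ falls in this interval and all the others have absolute value below $x_1$. By (15),
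$$
{\rm P}(\mathcal E)\ge cp_1t^{-1}e^{-t^2/2}(1-Ct^{-1}e^{-t^2/2})^{p_1}\ge cp_1t^{-1}e^{-t^2/2}.
$$
By Fubini's theorem, some realization in $\mathcal G$ satisfies this bound with $e^{-t^2}$ subtracted. We claim that $\hat\Pi\ge ct^{2-2\kappa}$ on $\mathcal E\cap\Omega$. We may suppose $\hat\Pi<t^2/2$, so that no null coefficient exceeds $t$ in size.

For the SCAD and the MCP, take $x=1/t$ in (16), and use $\hat\Pi\ge t\|\hat b^{(1)}\|_1-\|\hat b^{(1)}\|_1^2/2$ in (17). This gives
$$
1/(2t^2)\le C\|\hat b^{(1)}\|_1/t+\|\hat b^{(1)}\|_1^2/2.
$$
Hence $\|\hat b^{(1)}\|_1\ge c/t$, and $\hat\Pi\ge t\|\hat b^{(1)}\|_1/2\ge c$.

For the Bridge, take $x=x_0$, where $\rho(x_0)=tx_0-x_0^2/2$. Then $0<G(\hat b^{(1)})\le2t\|\hat b^{(1)}\|_1-\hat\Pi/2$, so some null coefficient satisfies $\rho(\hat b_j)<4t|\hat b_j|$. This forces $|\hat b_j|\ge ct$ and $\hat\Pi\ge ct^2$.

The claim follows, and Lemmas 3 and 5 give $B_n-s\ge cq_n-o(1)$.

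*Beyond the boundary.* Now drop the condition on $\zeta t^2$, and suppose $\log p_1\ge(1+\epsilon_0)t^2/2$ for a fixed $\epsilon_0\in(0,1/2]$. Use the construction for $\lfloor e^{(1+\epsilon_0)t^2/2}\rfloor$ null columns. Set the others to zero, so that they are never selected and can be ignored.

By (15) and Fubini's theorem, some realization in $\mathcal G$ has $(1+\epsilon_0/4)t\le z\le2t$ with probability tending to one. Intersect this event with $\Omega$. Then (16) gives $G(\hat b^{(1)})\ge ct^2$, on taking $x=\epsilon_0t/8$ for the SCAD and the MCP, and $x=x_0$ for the Bridge. If $\hat\Pi<t^2/2$, then (17) gives $G(\hat b^{(1)})\le3t\|\hat b^{(1)}\|_1\le6\hat\Pi$. So $\hat\Pi\ge ct^2$ in either case. With Lemmas 3 and 5, we have proved the following theorem.

**Theorem 2 (lower bound).** *In the setting of this section:*

1. *If $\zeta t^2=O(1)$ and $p_1\le te^{t^2/2}$, some design has $B_n-s\ge cq_n-o(1)$.*
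2. *If $\liminf2t^{-2}\log p_1>1$, some design has $B_n-s\ge ct^2$ and ${\rm P}(\hat{\mathcal J}^{(2)}=\mathcal J^{(2)})\to0$.*

When $\zeta t^2=O(1)$, we have $\bar q_n\asymp q_n$, so $q_n\to0$ suffices for consistency by Theorem 1. Conversely, suppose that $q_n$ is bounded away from zero along a subsequence. For a small constant $c'>0$, apply the construction to $\min(p_1,\lfloor c't^{2\kappa-1}e^{t^2/2}\rfloor)$ null columns, and set the others to zero. Along the subsequence, Theorem 2 gives $B_n-s\ge cc'-o(1)$. If $c'$ is small enough, Theorem 1 gives ${\rm P}(|\hat{\mathcal J}^{(2)}|=s)\ge1/2$. So $|\hat{\mathcal J}^{(2)}|$ is inconsistent for $B_n$.

This proves the first part of the next theorem. The other parts follow directly from Theorems 1 and 2.

**Theorem 3 (exact threshold).** *In the setting of this section:*

1. *If $\zeta t^2=O(1)$, the following are equivalent.*
   - *For every design, $B_n-s\to0$.*
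   - *For every design, $|\hat{\mathcal J}^{(2)}|-B_n\to0$ in probability.*
   - *We have $p_1=o(te^{t^2/2})$ in the case of the SCAD or the MCP, and $p_1=o(t^{-1}e^{t^2/2})$ in the case of the Bridge.*
2. *Without the condition on $\zeta t^2$, both convergences hold for every design if $\limsup2t^{-2}\log p_1<1$. If $\liminf2t^{-2}\log p_1>1$, then $B_n-s\to\infty$ for some design.*
3. *For the Bridge, suppose that $\zeta t^2=O(1)$, $q_n\to\infty$ and $q_n=o(t)$. Then ${\rm P}(\hat{\mathcal J}^{(2)}=\mathcal J^{(2)})\to1$ for every design, but $B_n-s\to\infty$ for some design.*

For example, take the universal level $t=\sqrt{2\log p_1}$, with $\zeta t^2=O(1)$. The correction is consistent for the SCAD and the MCP under every design. For the Bridge, $B_n-s\ge c\sqrt{\log p_1}$ under some design.

In the Gaussian model, the same threshold holds without the bound on the model size. The proof is in Appendix C.

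**Theorem 4 (unrestricted Gaussian estimator).** *Let $a(\theta)=|\theta|^2/2$ and $\Theta_0=\mathbb R^r$. Suppose that the assumptions hold with an $m$ such that $m/\sum_j\rho(b_j^*)\to\infty$. Then Theorem 1, and parts 1 and 3 of Theorem 3, remain true when the constraint $\|\beta\|_0\le m$ is removed from (1).*

## 6 Conclusion and future works

We have found the dimension up to which the active set size consistently estimates the bias in the AIC. No collinearity among the null variables can lower this dimension below its order in the orthogonal Gaussian model. The thresholds for the $\ell_1$-type penalties and for the Bridge differ by the factor $t^2$. The reason is that a variable just above the threshold enters the SCAD or the MCP with a standardized coefficient of order $1/t$, while it enters the Bridge with one of order $t$.

Several questions remain. When $\zeta t^2$ is unbounded, we have located the boundary only on the logarithmic scale. We have not removed the size constraint for non-Gaussian models, and we have not treated local minimizers. Finally, (P2) excludes weak signals, and $t\to\infty$ excludes the SCAD and the MCP with $\gamma_0=1$.

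## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Cover $H$ by a cubic grid of mesh $c/\sqrt k$ in the norm $\|\cdot\|$. For small $c$, every cell meeting $\mathcal U(\delta/2)$ lies in $\mathcal U(\delta)$, where the Hessian of $\ell_0$ is bounded. A point $u$ in such a cell is a convex combination of its vertices, so $\ell_0(u)\le\ell_0(u')+C$ for some vertex $u'$. By (2), the expectation in the lemma is at most
$$
e^C\sum_{u'}e^{-\|u'\|^2/t^2}\le e^C(1+Ct\sqrt k)^k.
$$
The last step sums separately along each axis of the grid. ∎

*Proof of Lemma 2.* Let $Z\ge1$ be the supremum of $e^{\ell_0(u)}$ over those $u\in\mathcal U(0)$ that lie in the span of $V$ and at most $m$ null columns. By Lemma 1,
$$
{\rm E}Z\le(p_1+1)^m(Ct\sqrt{2m})^{2m}\le e^{C_0mt^2}
$$
for a constant $C_0$. Put $\Omega=\{\log Z\le(C_0+1)mt^2\}$. Markov's inequality gives ${\rm P}(\Omega^c)\le e^{-mt^2}$ and ${\rm E}[s+\log Z;\Omega^c]\to0$.

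Considering $x\in I_j$ and $x\notin I_j$ separately, we see from (P2) that
$$
\rho(b_j^*)-\rho(x)\le L_1|x-b_j^*|+o(1)(x-b_j^*)^2.
$$
Comparison of $\hat\beta$ with $\beta^*$, together with (C2), now gives $\ell(\hat u)\ge-C\sqrt s\|\hat u\|-o(1)\|\hat u\|^2$. By (2) with $\vartheta=1/2$,
$$
\log Z\ge\ell_0(\hat u/2)\ge\ell(\hat u)/2+c\|\hat u\|^2.
$$
These two inequalities bound $\|\hat u\|^2$ and $|\ell(\hat u)|$, and hence $|\varepsilon\cdot\hat u|$, by $C(s+\log Z)$.

Finally, if $u_0\ne0$, then $u=\sqrt m\,t\,u_0/\|u_0\|$ belongs to $\mathcal U(0)$ by (3). Thus $\log Z\ge\sqrt m\,t\|u_0\|-Cmt^2$, which bounds $\|u_0\|$ on $\Omega$. ∎

## Appendix B. Proofs of (12) and (15)

Both proofs use Cramér's exponential tilting and the Berry–Esseen theorem. The latter states that the distribution function of a standardized sum of independent variables differs from the standard normal one by at most $C\mu_3/\mu_2^{3/2}$. Here $\mu_2$ is the variance of the sum, and $\mu_3$ is the sum of the third absolute central moments.

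*Proof of (12).* Put $u=\pm\vartheta t\tilde{\mathbf x}_j$, $L=\ell(u)$ and $d{\rm P}'=e^Ld{\rm P}$. Then
$$
{\rm P}(L\ge x)={\rm E}'[e^{-L};L\ge x]\le Ce^{-x}\sup_{x'\ge x}{\rm P}'(x'\le L\le x'+1).
$$
Under ${\rm P}'$, $L$ is a sum of independent variables with $\mu_2\asymp\|u\|^2$ and $\mu_3\le C|u|_\infty\|u\|^2$, where $|u|_\infty\to0$. If $\|u\|\ge t/2$, the Berry–Esseen theorem bounds the supremum by $C/t$. Otherwise ${\rm E}'L=\{1+o(1)\}\|u\|^2/2\le t^2/7$. Since $x\ge t^2/3$, Chebyshev's inequality then bounds the supremum by $C/t^2$. ∎

*Proof of (15).* Write $z_j=\sum_i\xi_{ij}\nu_i$, where $\nu_i=n^{-1/2}\mathbf e^{\rm T}a''(\theta_i^*)^{-1/2}\varepsilon_i$. Since $\zeta\ge t/\sqrt n$, Chebyshev's inequality shows that
$$
\Big|\sum_i\nu_i^2-1\Big|\le\zeta\qquad\text{and}\qquad\sum_i\nu_i^4\le C/n
$$
with probability tending to one. Condition on such an $\varepsilon$. For $0\le h\le3t$, the cumulant function $\psi(h)=\sum_i\log\cosh(h\nu_i)$ satisfies
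$$
\psi(h)=h^2/2+O(\zeta t^2),\qquad \psi'(h)=h+O(\zeta t),\qquad \psi''(h)=1+o(1).
$$
Choose $h$ with $\psi'(h)=x$. Then $h\asymp t$ and $\psi(h)-hx=-x^2/2+O(\zeta t^2)$.

Under the tilt by $h$, $z_j$ has mean $x$, $\mu_2=1+o(1)$ and $\mu_3\le C/\sqrt n=o(1/t)$. Hence each interval $[x+k/t,x+(k+1)/t]$, $k\ge0$, has tilted probability at most $C/t$, and the first has tilted probability at least $c/t$. Multiply by the density $e^{\psi(h)-hx}e^{-h(z_j-x)}$ and sum over $k$. This gives (15), where constants are absorbed because $\zeta t^2\ge1$. ∎

## Appendix C. Proof of Theorem 4

All the assertions use only designs with $\bar q_n=O(t)$, after zero columns are deleted. The size constraint entered their proofs in three places: the admissibility of $\hat\alpha$, Lemma 2, and (4) for $b=\hat b^{(1)}$. We treat these in turn.

First, $\ell$ is quadratic, so the curvature bound in Section 3.3 holds everywhere. The sums over $\xi$ and $A$ there were not restricted in size. We may therefore declare every $\alpha$ admissible. Lemma 4 remains valid, and (7) holds on the whole sample space. Applying (10) to all small coordinates also gives
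$$
{\rm E}e^F\le(1+2\pi_0)^{p_1}(1+e^{-ct^2})\le C.
$$

Second, put $Q^*=Q(b^{*(2)})\ge st^2/2$ and $W=F+\|u_0\|^2+Q^*$. We have $\ell(\hat u)=\ell(\hat v)+\ell(\hat w)$ and $\ell(\hat v)\le\|u_0\|^2-\|\hat v\|^2/4$. Comparison with $\beta^*$ gives $\ell(\hat u)-\hat\Pi\ge-Q^*$. Combining these facts with (7), we obtain
$$
\|\hat v\|^2+\zeta\hat T\le CW,\qquad -Q^*\le\varepsilon\cdot\hat u\le\|u_0\|^2+2F+\hat\Pi+\|\hat u\|^2/2.
$$
Thus $\|\hat u\|^2+\hat\Pi+|\varepsilon\cdot\hat u|\le Ct^2W$. Since $\|u_0\|^2$ is chi-squared with $s$ degrees of freedom, the Cauchy–Schwarz inequality gives ${\rm E}e^{W/8}\le e^{Q^*}$. As $Q^*=o(m)$, the event $\Omega=\{W\le24Q^*\}$ has all the properties in Lemma 2. In addition, $\hat\Pi=o(mt^2)$ on $\Omega$.

Third, fix an outcome in $\Omega$. Round each null coefficient with $|\hat b_j|\le t$ independently to $0$ or $t\,{\rm sgn}(\hat b_j)$, preserving its mean, and leave the others unchanged. Call the result $\tilde b$. By (P1), expectations over the rounding satisfy
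$$
{\rm E}\|\tilde b\|_0\le2\hat\Pi/t^2=o(m),\qquad {\rm E}\Big\|\sum_{j\in\mathcal J^{(1)}}(\tilde b_j-\hat b_j)\mathbf x_j\Big\|^2\le C\hat\Pi.
$$
By Markov's inequality, some realization has $\|\tilde b\|_0\le m$ and squared error at most $3C\hat\Pi$. Applying (C2) to the vector with null block $\tilde b$ and true block $\hat d$ gives $|\hat d|\le C(\|\hat w\|+\hat\Pi^{1/2})$. This is (4). ∎
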